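# Bounding the Multimodal LLM Performance Gap Under Distribution Shifts: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective mutual information difference (EMID) measures how much a multimodal large language model (MLLM) degrades under a distribution shift. The main theorem of Oh et al. (2025a) bounds EMID by Jensen–Shannon divergences of the inputs and responses. We show that **this theorem is false as stated**, in both its simplified and its general form, so it cannot be proved at full strength. We prove a corrected theorem under the same hypotheses, using one identity and the Cauchy–Schwarz inequality. The correction multiplies two input terms by $\sqrt2$ and lets the response terms grow with the logarithm of the number of responses. Both changes are necessary, and the leading coefficients are optimal. The corrected bound is two-sided, improves the exponent $1/4$ to $1/2$, and yields the published inequality under explicit extra conditions.

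## 1. Introduction

An MLLM is tuned on one distribution of images and prompts and is then deployed on others. To quantify the resulting loss, Oh et al. (2025a) introduced effective mutual information (EMI) and bounded its change between two distributions (their Theorems 4.5 and 4.6). The bound is attractive because it attributes the loss separately to images, prompts and responses.

Its derivation is long. It combines an entropy continuity lemma, a variational change of measure, a sub-Gaussian estimate, an optimization over an auxiliary parameter, and chain rules for relative entropy. This leads to a question:

> ***Which EMID bound is true, and how little is needed to prove it?***

We answer it by writing each part of EMID as the difference of the expectations of one function under two distributions. A single elementary inequality then controls every part. Our contributions are the following:

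- We disprove both published theorems by explicit finite examples (Sections 3 and 5).
- We give a short, self-contained proof of a corrected bound, and conditions under which the published bound follows (Section 4 and Appendix A).
- We show that none of the four leading coefficients of the corrected bound can be lowered (Section 5).

## 2. Preliminary

**Queries and responses.** A query $\mathbf x=(x_v,x_t)$ lies in $\mathcal X=\mathcal X_v\times\mathcal X_t$, and a response lies in $\mathcal Y$. These sets are finite, as in Appendix D of Oh et al. (2025a). Put $N=|\mathcal Y|$ and $L=\log N$, with natural logarithms throughout.

Let $P_{\mathbf XY}$ and $Q_{\mathbf XY}$ be the tuning and evaluation distributions. Conditional distributions given null events may be fixed arbitrarily. An MLLM is a kernel $P_\theta(\cdot|\mathbf x)$, and its response marginals are $P_{Y_\theta}=\mathbb E_{P_{\mathbf X}}P_\theta(\cdot|\mathbf x)$ and $Q_{Y_\theta}=\mathbb E_{Q_{\mathbf X}}P_\theta(\cdot|\mathbf x)$.

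**Performance gap.** Write $H$ for entropy and $I$ for mutual information.

**Definition 2.1 (EMI and EMID; Oh et al., 2025a).**
$$
\mathrm{EMI}(P)=I(P_{\mathbf X}\otimes P_\theta)-I(P_{\mathbf XY}),\qquad \mathrm{EMID}=\mathrm{EMI}(P)-\mathrm{EMI}(Q).
$$

**Measures of shift.** For $m=(p+q)/2$, let
$$
D_{\rm JS}(p\|q)=\tfrac12D_{\rm KL}(p\|m)+\tfrac12D_{\rm KL}(q\|m)\in[0,\log2].
$$
We abbreviate
$$
\begin{aligned}
D_v&=D_{\rm JS}(P_{X_v}\|Q_{X_v}),\\
\bar D_{t|v}&=\sum_{x_v}\big(P_{X_v}(x_v)+Q_{X_v}(x_v)\big)\,D_{\rm JS}(P_{X_t|x_v}\|Q_{X_t|x_v}),\\
D_Y(\mathbf x)&=D_{\rm JS}(P_{Y|\mathbf x}\|Q_{Y|\mathbf x}),\\
\widehat H&=\max_{\mathbf x}\big[H(Q_{Y|\mathbf x})+H(P_\theta(\cdot|\mathbf x))\big].
\end{aligned}
$$
Exchanging the modalities defines $D_t$ and $\bar D_{v|t}$. Throughout, $\Delta=\delta_P+\delta_Q$, where $\delta_P$ and $\delta_Q$ are any constants with
$$
D_{\rm JS}(P_{Y_\theta}\|P_Y)\le\delta_P,\qquad D_{\rm JS}(Q_{Y_\theta}\|Q_Y)\le\delta_Q .
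$$
We call $P$ and $Q$ *consistent* if they have the same conditional distributions of $X_v|X_t$, $X_t|X_v$ and $Y|\mathbf X$. In that case $\bar D_{t|v}$, $\bar D_{v|t}$ and $D_Y$ vanish.

## 3. Motivation

**The published bound.** Theorem 4.6 of Oh et al. (2025a) asserts that
$$
\mathrm{EMID}\le \widehat H\big(D_v^{1/2}+D_t^{1/2}+\bar D_{t|v}^{1/2}+\bar D_{v|t}^{1/2}\big)+4\,\mathbb E_{P_{\mathbf X}}D_Y^{1/4}+8\Delta^{1/4}.\tag{$\star$}
$$
Their Theorem 4.5 is the consistent case of $(\star)$.

**A first counterexample.** Fix the prompt, and let $X_v$ be uniform on $\mathcal Y$ under both $P$ and $Q$. The model answers $X_v$. Under $Q$ the true response is also $X_v$, while under $P$ it is uniform and independent of $X_v$. Then $\mathrm{EMI}(P)=\log N$ and $\mathrm{EMI}(Q)=0$.

There is no input shift. All four response marginals are uniform, so we may take $\Delta=0$. Hence $(\star)$ would give
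$$
\log N\le4(\log2)^{1/4}<3.65,
$$
which is false for every $N\ge39$.

**Where the published proof fails.** There are two independent errors.

1. Lemma D.4 of that paper claims $|H(p)-H(q)|\le4D_{\rm JS}^{1/4}(p\|q)$ on every alphabet. The right side is bounded, whereas the left side can equal $\log N$. Its proof uses $\sum_y\sqrt{a_y}\le\sqrt{\sum_ya_y}$, but this inequality goes the other way.
2. The argument produces the factor
$$
\widehat H_+=\max_{\mathbf x}H(Q_{Y|\mathbf x})+\max_{\mathbf x}H(P_\theta(\cdot|\mathbf x)),
$$
and its last step replaces this by the possibly smaller $\widehat H$. Section 5 shows that $(\star)$ then fails even for binary responses.

**Our position.** Since $(\star)$ cannot be proved, we seek a valid bound that keeps its hypotheses and its divergences, and that exceeds it only through changes forced by counterexamples.

## 4. Information-theoretic Analysis of the Performance Gap

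### 4.1. Decomposing EMID

Define
$$
g(\mathbf x)=H(Q_{Y|\mathbf x})-H(P_\theta(\cdot|\mathbf x)),\qquad \rho=\tfrac12(\max g-\min g).
$$
Entropies are nonnegative, so $\rho\le\widehat H$ and $\rho\le\widehat H_+/2$. Expanding each mutual information as $H(Y)-H(Y|\mathbf X)$ gives
$$
\begin{aligned}
\mathrm{EMID}={}&\big[H(P_{Y_\theta})-H(P_Y)\big]+\big[H(Q_Y)-H(Q_{Y_\theta})\big]\\
&+\mathbb E_{P_{\mathbf X}}\big[H(P_{Y|\mathbf x})-H(Q_{Y|\mathbf x})\big]+\big[\mathbb E_{P_{\mathbf X}}g-\mathbb E_{Q_{\mathbf X}}g\big].
\end{aligned}\tag{1}
$$
Oh et al. (2025a) start from the same expansion. We collect all of its input-shift terms in the one function $g$.

### 4.2. The Corrected Bound

We state the consistent case first. All proofs are in Appendix A.

**Theorem 4.1 (Simplified Scenario).** *If $P$ and $Q$ are consistent, then*
$$
|\mathrm{EMID}|\le\sqrt2\,\widehat H\big(D_v^{1/2}+D_t^{1/2}\big)+2(L+2)\,\Delta^{1/2}.
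$$

> **Implication.** The gap is still governed by visual shift, textual shift and output discrepancy. The cost of an output discrepancy, however, scales with $\log|\mathcal Y|$.

**General scenario.** Without consistency, the three conditional divergences appear as well.

**Theorem 4.2 (General Scenario).** *For all $P_{\mathbf XY}$, $Q_{\mathbf XY}$ and $P_\theta$,*
$$
\begin{aligned}
|\mathrm{EMID}|\le{}&\widehat H\big(\sqrt2D_v^{1/2}+\sqrt2D_t^{1/2}+\bar D_{t|v}^{1/2}+\bar D_{v|t}^{1/2}\big)\\
&+(L+2)\big(\sqrt2\,\mathbb E_{P_{\mathbf X}}D_Y^{1/2}+2\Delta^{1/2}\big).
\end{aligned}\tag{2}
$$
*The bound remains true with $\rho$ in place of $\widehat H$.*

> **Implication.** Every source of shift contributes through the square root of its divergence. The same expression bounds EMID from below, a direction that Oh et al. (2025a) left open.

### 4.3. Recovering the Published Bound

**Corollary 4.3.**

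*(a) Inequality $(\star)$ holds in all cases once the following is added to its right side:*
$$
(\sqrt2-1)\widehat H\big(D_v^{1/2}+D_t^{1/2}\big)+L\big(\sqrt2\,\mathbb E_{P_{\mathbf X}}D_Y^{1/2}+2\Delta^{1/2}\big).
$$

*(b) Suppose that either $N\le12$, or*
$$
\max_{\mathbf x}D_Y(\mathbf x)\le\frac{64}{(L+2)^4}\quad\text{and}\quad\Delta\le\frac{256}{(L+2)^4}.
$$
*Then $(\star)$ holds with $\widehat H_+$ in place of $\widehat H$. If also $\sqrt2\rho\le\widehat H$, then $(\star)$ holds exactly as published.*

The last condition is met, for example, when one query maximizes both entropies in $\widehat H$, because then $\widehat H=\widehat H_+\ge2\rho$.

## 5. Validation on Exactly Solvable Shifts

**Setup.** We use four families of shifts, one for each coefficient in (2). Fix $\tau\in(0,1)$ and let
$$
\varphi(\tau)=\tfrac12\big[(1+\tau)\log(1+\tau)+(1-\tau)\log(1-\tau)\big]=\tfrac12\tau^2+O(\tau^4).
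$$
Let $B$ be a bit that equals $1$ with probability $(1+\tau)/2$ under $P$ and $(1-\tau)/2$ under $Q$. The JS divergence between these two laws is $\varphi(\tau)$.

**Input shifts.** Take $\mathcal Y=\{0,1\}$, and let $U,S$ be fair bits, with $B,U,S$ independent. If $B=1$, the model answers $U$ and the true response is a fresh fair bit. If $B=0$, these roles are exchanged.

All response marginals are uniform, $D_Y=0$, and $\widehat H=\log2$. Moreover $\mathrm{EMI}(P)=\tau\log2=-\mathrm{EMI}(Q)$. We encode the query in two ways.

- **Family I.** Let $X_v=(B,U)$ and $X_t=B$, with both response kernels depending only on $X_v$. Then $P$ and $Q$ are consistent, and $D_v=D_t=\varphi(\tau)$.
- **Family II.** Let $X_v=(S\oplus B,U)$ and $X_t=S$. Each modality is uniform under both distributions. Given either modality, the other is a relabelling of $B$ or of $(B,U)$. Hence $\bar D_{t|v}=\bar D_{v|t}=2\varphi(\tau)$.

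**Response shifts.** For any $N$ and $j\in\mathcal Y$, let
$$
r_\pm^j=\tfrac{1\pm\tau}2\,\mathrm{Unif}(\mathcal Y)+\tfrac{1\mp\tau}2\,\mathbf 1_j ,
$$
where $\mathbf 1_j$ is the point mass at $j$. These are the images of the two laws of $B$ under one channel, so data processing gives $D_{\rm JS}(r_+^j\|r_-^j)\le\varphi(\tau)$. The entropy of a two-component mixture exceeds the weighted average of the component entropies by an amount in $[0,\log2]$. Therefore
$$
G:=H(r_+^j)-H(r_-^j)\ge\tau L-\log2,
$$
and $G$ does not depend on $j$.

- **Family III.** Fix the prompt and let $X_v$ be uniform on $\mathcal Y$ under both distributions. Put $P_{Y|\mathbf x}=r_+^{x_v}$ and $Q_{Y|\mathbf x}=P_\theta(\cdot|\mathbf x)=r_-^{x_v}$. All response marginals are uniform, $\mathrm{EMI}(P)=G$, and $\mathrm{EMI}(Q)=0$.
- **Family IV.** Fix $j$, and let $X_v=X_t\in\mathcal Y^2$ have law $r_+^j\times r_-^j$ under $P$ and $r_-^j\times r_+^j$ under $Q$. The model answers the first coordinate of $X_v$, and the true response is the second. Then $P$ and $Q$ are consistent, $\widehat H=0$, and $\mathrm{EMI}(P)=G=-\mathrm{EMI}(Q)$. We may take $\delta_P=\delta_Q=\varphi(\tau)$.

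| Family | EMID | Quantities entering the bound | Other terms |
|---|---|---|---|
| I | $2\tau\log2$ | $\widehat H=\log2$, $D_v=D_t=\varphi(\tau)$ | vanish |
| II | $2\tau\log2$ | $\widehat H=\log2$, $\bar D_{t\mid v}=\bar D_{v\mid t}=2\varphi(\tau)$ | vanish |
| III | $G$ | $D_Y\le\varphi(\tau)$ | vanish |
| IV | $2G$ | $\Delta=2\varphi(\tau)$ | vanish |

**Failure of the simplified theorem.** Set $\tau=1/2$, so that $\varphi(\tau)=0.1308\ldots$.

- In Family I, $\mathrm{EMID}=\log 2>0.69$, while the right side of $(\star)$ is below $0.51$.
- In Family IV with $N=2000$, $\mathrm{EMID}\ge\log 500>6.2$, while the right side of $(\star)$ is below $5.8$.

Both examples are consistent, so each refutes Theorem 4.5 of Oh et al. (2025a).

Measuring information in bits does not help. Family I then gives $1$ against a bound below $0.87$, and Families III and IV have unbounded EMID against a bounded right side. Nor is a deterministic model essential. As $\tau\to1$, Family III tends to the example of Section 3 while all its response probabilities stay positive.

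**Optimality.** The next statement keeps the fourth-root terms, so that it covers both (2) and Corollary 4.3(a).

**Proposition 5.1.** *Let $a,b,\kappa_N,\lambda_N\ge0$, and suppose that every instance satisfies*
$$
\begin{aligned}
\mathrm{EMID}\le{}&a\widehat H\big(D_v^{1/2}+D_t^{1/2}\big)+b\widehat H\big(\bar D_{t|v}^{1/2}+\bar D_{v|t}^{1/2}\big)\\
&+\kappa_N\mathbb E_{P_{\mathbf X}}D_Y^{1/2}+\lambda_N\Delta^{1/2}+4\,\mathbb E_{P_{\mathbf X}}D_Y^{1/4}+8\Delta^{1/4}.
\end{aligned}
$$
*Then*
$$
a\ge\sqrt2,\qquad b\ge1,\qquad\liminf_{N\to\infty}\frac{\kappa_N}{\log N}\ge\sqrt2,\qquad\liminf_{N\to\infty}\frac{\lambda_N}{\log N}\ge2 .
$$

Theorem 4.2 attains all four values.

## 6. Related Works

**Bounds on EMID.** The framework and the form of the bound are due to Oh et al. (2025a), whose argument uses a change-of-measure lemma of Shui et al. (2022). The closest later work is Oh et al. (2025b, Proposition 3.2). It uses the same lemma to bound EMID in representation space, and leaves the two marginal entropy differences unestimated. We know of no earlier counterexample to $(\star)$.

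**Continuity of entropy.** It is well known that entropy has no alphabet-free modulus of continuity; see Reeb and Wolf (2015, Remark 7). The mixtures $r_\pm^j$ are adapted from their Remark 4. Xu (2021) bounds entropy differences by a $\chi^2$ divergence and a variance. Tan and Tan (2026) apply Cauchy–Schwarz along a path of states. For distributions, their result reads
$$
|H(p)-H(q)|\le2\log\big(\sqrt N+\sqrt{N-1}\big)\arccos\sum_y\sqrt{p(y)q(y)}.
$$
Lemma A.2 is an elementary Jensen–Shannon counterpart of these results, and we claim no novelty for its order of growth.

**Triangular discrimination.** Lemma A.1 combines two known ideas. The comparison of JS divergence with triangular discrimination is due to Topsøe (2000). The Cauchy–Schwarz bound on a difference of expectations by triangular discrimination appears in Benjamini et al. (2015) and Yehudayoff (2020). We prove both steps below.

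## 7. Discussion

The published EMID bound is false, but its attribution of the gap to separate sources of shift survives. The corrected proof needs no variational formula, moment generating function or chain rule.

**Practical implication.** For free-form responses, $\log|\mathcal Y|$ is roughly the response length times the logarithm of the vocabulary size. Worst-case guarantees are therefore much weaker than $(\star)$ suggests. Remark A.3 gives a distribution-dependent substitute for this factor. The experiments of Oh et al. (2025a) measure correlations between estimated quantities, and our examples do not contradict them.

**Limitation and future work.** We prove $(\star)$ itself only under the conditions of Corollary 4.3(b). With $\widehat H_+$ in place of $\widehat H$, it holds for $N\le12$ and fails for $N\ge39$; we have not located the exact threshold. We do not claim that the additive constant in $L+2$ is optimal. Lemma 4.3 and Theorem 4.4 of Oh et al. (2025a) also rely on their Lemma D.4, and we do not treat them here.

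## Impact Statement

This paper corrects a guarantee proposed for assessing the reliability of MLLMs. Assessments that use $(\star)$ as a worst-case bound may understate the performance gap.

## Appendix A. Full Proofs

### A.1. Proof of the Corrected Bound

For distributions $p,q$ on a finite set, put $m=(p+q)/2$ and $\|f\|_m=(\mathbb E_mf^2)^{1/2}$. We work on the support of $m$, where we write $p=m(1+s)$ and $q=m(1-s)$ with $|s|\le1$.

**Lemma A.1.** *For every function $f$ and constant $c$,*
$$
|\mathbb E_pf-\mathbb E_qf|\le\sqrt{8D_{\rm JS}(p\|q)}\;\|f-c\|_m .
$$

*Proof.* With $\varphi$ as in Section 5, the definition of JS divergence reads $D_{\rm JS}(p\|q)=\mathbb E_m\varphi(s)$. We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=1/(1-s^2)\ge1$, so $\varphi(s)\ge s^2/2$. Thus $\|s\|_m^2\le2D_{\rm JS}(p\|q)$. Now apply Cauchy–Schwarz to
$$
\mathbb E_pf-\mathbb E_qf=2\,\mathbb E_m[s(f-c)].\qquad\square
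$$

**Lemma A.2.** *For distributions $p,q$ on $\mathcal Y$,*
$$
|H(p)-H(q)|\le(L+2)\sqrt{2D_{\rm JS}(p\|q)}.
$$

*Proof.* Let $f(y)$ be the mean of $\log(1/z)$ for $z$ between $q(y)$ and $p(y)$, that is,
$$
f=-\frac12\int_{-1}^1\log\big(m(1+us)\big)\,du=\log\frac1m-\frac12\int_0^1\log(1-u^2s^2)\,du .
$$
An antiderivative of $\log(1/z)$ is $z-z\log z$, and $\sum_y(p(y)-q(y))=0$. Hence
$$
H(p)-H(q)=\sum_y\int_{q(y)}^{p(y)}\log\frac1z\,dz=\mathbb E_pf-\mathbb E_qf .
$$
Since $\int_0^1\log(1-u^2)\,du=2\log2-2$, we have
$$
0\le\log\frac1m\le f\le\log\frac e{2m}.\tag{3}
$$
The inequality $\log w\le\frac2e\sqrt w$, applied at $w=e/(2Nm)$, now gives $f\le L+(Nm)^{-1/2}$. Therefore
$$
\|f-L/2\|_m\le L/2+\|(Nm)^{-1/2}\|_m\le L/2+1,
$$
because the support of $m$ has at most $N$ points. Apply Lemma A.1 with $c=L/2$. $\square$

**Proof of Theorem 4.2.** By Lemma A.2, the first three terms of (1) have total absolute value at most
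$$
\sqrt2(L+2)\big(\delta_P^{1/2}+\delta_Q^{1/2}+\mathbb E_{P_{\mathbf X}}D_Y^{1/2}\big).
$$
Since $\delta_P^{1/2}+\delta_Q^{1/2}\le(2\Delta)^{1/2}$, this gives the second line of (2).

For the last term of (1), put $M_v=(P_{X_v}+Q_{X_v})/2$ and split
$$
P_{\mathbf X}-Q_{\mathbf X}=(P_{X_v}-Q_{X_v})\,\frac{P_{X_t|X_v}+Q_{X_t|X_v}}2+M_v\,\big(P_{X_t|X_v}-Q_{X_t|X_v}\big).
$$
Sum this identity against $g$. Every value of $g$, and every average of its values, lies within $\rho$ of $c=(\max g+\min g)/2$. Applying Lemma A.1 to each part, and then Jensen's inequality, gives
$$
\begin{aligned}
|\mathbb E_{P_{\mathbf X}}g-\mathbb E_{Q_{\mathbf X}}g|
&\le\rho\sqrt{8D_v}+\rho\,\mathbb E_{M_v}\sqrt{8D_{\rm JS}(P_{X_t|x_v}\|Q_{X_t|x_v})}\\
&\le2\rho\big(\sqrt2D_v^{1/2}+\bar D_{t|v}^{1/2}\big).
\end{aligned}
$$
The same bound holds with the modalities exchanged. The average of the two bounds is the first line of (2) with $\rho$ in place of $\widehat H$. Finally, $\rho\le\widehat H$. $\square$

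**Proof of Theorem 4.1.** Under consistency, $\bar D_{t|v}$, $\bar D_{v|t}$ and $D_Y$ vanish in (2). $\square$

**Remark A.3.** Let $\sigma(m)$ be the standard deviation of $\log m$ under $m$. For $c=H(m)+(1-\log2)/2$, inequality (3) gives $\|f-c\|_m\le\sigma(m)+(1-\log2)/2$. So $L+2$ in both theorems may be replaced by $2\sigma+1/3$. Here $\sigma$ is the largest value of $\sigma(m)$ over the midpoints of the pairs $(P_{Y_\theta},P_Y)$, $(Q_{Y_\theta},Q_Y)$ and $(P_{Y|\mathbf x},Q_{Y|\mathbf x})$.

### A.2. Proof of Corollary 4.3

(a) The claimed bound is increasing in $\Delta$, so we may take $\delta_P$ and $\delta_Q$ to be the exact divergences. Then $\Delta\le2\log2$, and also $D_Y\le\log2$. It follows that $2\sqrt2D_Y^{1/2}\le4D_Y^{1/4}$ and $4\Delta^{1/2}\le8\Delta^{1/4}$. Substitute these in (2).

(b) The proof of Theorem 4.2 bounds the last term of (1) by
$$
\sqrt2\rho\big(D_v^{1/2}+D_t^{1/2}+\bar D_{t|v}^{1/2}+\bar D_{v|t}^{1/2}\big).
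$$
We always have $\sqrt2\rho\le\widehat H_+$, and the extra condition is $\sqrt2\rho\le\widehat H$. It remains to bound the first three terms of (1) by $4\,\mathbb E_{P_{\mathbf X}}D_Y^{1/4}+8\Delta^{1/4}$.

Suppose that $N\le12$. Then $\sqrt2L(L+2)<16$. Taking the geometric mean of Lemma A.2 and the trivial bound $|H(p)-H(q)|\le L$ gives
$$
|H(p)-H(q)|\le4D_{\rm JS}^{1/4}(p\|q).
$$
Apply this to the three terms, and use $\delta_P,\delta_Q\le\Delta$.

In the other case, the hypotheses are equivalent to $\sqrt2(L+2)D_Y^{1/2}\le4D_Y^{1/4}$ and $2(L+2)\Delta^{1/2}\le8\Delta^{1/4}$. The second line of (2) then gives the claim. $\square$

### A.3. Proof of Proposition 5.1

Write $\varphi=\varphi(\tau)\le\log2$. Applying the assumed bound to Families I–IV gives, respectively,
$$
\begin{aligned}
\tau&\le a\sqrt\varphi, & \tau&\le b\sqrt{2\varphi},\\
\tau L-\log2&\le\kappa_N\sqrt\varphi+4, & 2\tau L-2\log2&\le\lambda_N\sqrt{2\varphi}+9 .
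\end{aligned}
$$
Divide the last two inequalities by $L$ and let $N\to\infty$. Then let $\tau\to0$ in all four, using $\tau/\sqrt{\varphi(\tau)}\to\sqrt2$. $\square$
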